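# A factorial threshold for the number of replicates in functional partially linear regression with latent groups

Claude

*Autonomous unpublished manuscript*

**Summary:** Suppose that $N$ families, each with $T$ replicates, follow a functional partially linear model whose functional coefficient takes at most $G$ values. Existing least squares theory for this model requires $T\to\infty$. We determine how many replicates are needed when every family has its own fixed effect and error distribution, and group membership may depend on the covariates in any way. The answer is $T!\ge 2G$. If $T!<2G$, then for every covariate distribution there are two $G$-group models that share no functional coefficient but give the data the same distribution. If $T!\ge 2G$, an estimator that classifies no family finds the number of groups and attains the optimal known-group rate for every functional coefficient. For sufficiently smooth coefficients we also obtain root-$NT$ inference on the scalar coefficients. The positive results assume continuously distributed covariates with standard moment, eigenvalue and smoothness conditions, separated groups of non-vanishing size, and a tightness condition on the errors. They need no error moments.

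**Key words:** Functional data analysis; Harish-Chandra–Itzykson–Zuber integral; Identifiability; Incidental parameters; Latent structure; Minimax rate.

## 1. Introduction

Automated experiments now record a whole curve for each experimental unit, and functional linear regression is the standard way to relate such curves to a scalar outcome. When one coefficient serves the whole population, the theory is well understood. Hall and Horowitz (2007) found the minimax rate and showed that functional principal component analysis (FPCA) attains it. Shin (2009) added scalar covariates.

Wang, Sun and Wang (2023) studied a barley experiment in which one coefficient is not enough. The plants belong to $N$ genetic families with $T$ replicates each, and the families fall into latent groups that respond differently to salt. These authors proposed a K-means estimator, partly to avoid the distributional assumptions of mixture models. They showed that it performs as well as an estimator that knows the groups, provided that $T\to\infty$ and $N/T^{2r-3}\to0$, where $2r$ is the number of finite moments.

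A screening experiment, however, often has many families and few plants per family. A family then cannot be classified reliably, and its curves span a negligible part of the function space. We ask how many replicates are really needed to learn the group coefficients without a model for the errors or for the memberships.

Earlier work does not answer this question. The theory of classification methods for panels lets $T$ grow (Bonhomme and Manresa, 2015; Su, Shi and Phillips, 2016). For fixed $T$, K-means converges to a pseudo-true value, and its fixed-$T$ distribution theory is centered there (Bonhomme and Manresa, 2015; Nishi and Okui, 2026). Mixtures of regressions can be identified from one observation per unit, but this uses a parametric error law (Yao, Fu and Lee, 2011), or an error law that is shared within a component and independent of the covariates (Hunter and Young, 2012; Kitamura and Laage, 2018). Results on repeated measurements, such as the sharp bound $T\ge2G-1$ of Vandermeulen and Scott (2019) for unstructured components, require all members of a component to have one distribution. Here, the families in a group share only a coefficient. The random coefficient analysis of Arellano and Bonhomme (2012) needs more replicates than regressors, which is impossible with a functional covariate.

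We show that the number of groups that can be learned grows factorially with the number of replicates:

| Replicates $T$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Largest $G$ with $T!\ge2G$ | 1 | 3 | 12 | 60 | 360 |

The transition is abrupt. Below the threshold, some configurations of coefficients cannot be told apart from any number of families, even with smooth errors that are i.i.d. within each family (Theorem 1). At the threshold, under conditions (A1)–(A5) below, the infinite-dimensional coefficients can already be estimated at the known-group rate (Theorem 2). Under the smoothness condition of Wang et al. (2023), the scalar coefficients also admit root-$NT$ confidence intervals (Theorem 3).

Several ingredients have precedents. The use of a symmetry to remove an unknown characteristic function comes from work on location mixtures of a symmetric density, where the symmetry is one reflection (Bordes, Mottelet and Vandekerkhove, 2006; Hunter, Wang and Hettmansperger, 2007; Butucea and Vandekerkhove, 2014). Our moment conditions are a form of functional differencing (Bonhomme, 2012). The impossibility proof combines the Harish-Chandra–Itzykson–Zuber formula with the signed form of de Finetti's theorem (see Janson, Konstantopoulos and Yuan, 2016). It removes the signs by a geometric series, in the spirit of the catalysts used in majorization theory (see Aubrun and Nechita, 2008).

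Section 2 gives the model, the estimator and the results. Section 3 discusses their scope, and the Appendix contains all proofs.

## 2. The proposed method

### 2.1 *Motivation and model*

For $i=1,\dots,N$ and $j=1,\dots,T$, let

$$y_{ij}=\alpha_i+z_{ij}'\gamma+\int_I x_{ij}(t)\beta_{g_i}(t)\,dt+\epsilon_{ij},\tag{1}$$

where $g_i\in\{1,\dots,G\}$ and $\beta_1,\dots,\beta_G$ are distinct. Put $\mathbb H=\mathbb R^d\oplus L^2(I)$, $w_{ij}=(z_{ij},x_{ij})$ and $\theta_g=(\gamma,\beta_g)$, so that $y_{ij}=\alpha_i+\langle w_{ij},\theta_{g_i}\rangle+\epsilon_{ij}$. We write $u=(u_z,u_x)$ for an element of $\mathbb H$, and $n=NT$. The following assumption says what it means for the members of a family to be replicates.

**(A1)** There is a $\sigma$-field $\mathcal F$ that measures all covariates, all $\alpha_i$ and $g_i$, and probability distributions $F_1,\dots,F_N$. Given $\mathcal F$, the errors are independent and $\epsilon_{ij}\sim F_i$.

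Thus $(\alpha_i,g_i,F_i)$ may be fixed or random, and may depend arbitrarily on the covariates.

### 2.2 *Proposed estimation method*

Let $\bar G$ be a known upper bound on $G$, let $q$ be the least integer with $q!\ge2\bar G$, and suppose $T\ge q$. Divide each family into $\lfloor T/q\rfloor$ blocks of $q$ replicates. This gives $M=N\lfloor T/q\rfloor\asymp n$ blocks. Block $s$ has data $(y_{sj},w_{sj})_{j\le q}$ and inherits $g_s$ and $F_s$ from its family.

Fix $\tau>0$ and set $\omega_j=\tau\{j-(q+1)/2\}$. For a permutation $\sigma$ of $\{1,\dots,q\}$, let $W_{s\sigma}=\sum_j\omega_{\sigma(j)}w_{sj}$, and write $W_su=(\langle W_{s\sigma},u\rangle)_\sigma$. Define two vectors in $\mathbb C^{q!}$:

$$Z_s=\Big(\exp\Big\{\mathrm i\sum_j\omega_{\sigma(j)}y_{sj}\Big\}\Big)_\sigma,\qquad v_s(\theta)=\big(\exp\{\mathrm i\langle W_{s\sigma},\theta\rangle\}\big)_\sigma .$$

The $\omega_j$ are symmetric about zero. Writing $\widehat F$ for the characteristic function of $F$, we obtain from (A1)

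$$E(Z_s\mid\mathcal F)=\varphi_s\,v_s(\theta_{g_s}),\qquad \varphi_s=\prod_{j:\,\omega_j>0}|\widehat F_s(\omega_j)|^2\in[0,1].\tag{2}$$

The fixed effect has disappeared, and the error law enters all $q!$ coordinates through one nonnegative number. This leaves room to compare $\bar G$ candidate coefficients with $\bar G$ rivals.

We reduce the dimension by FPCA. Let $\widehat\Sigma$ be the average of the $M$ unbiased within-block sample covariance operators of $w$, let $\widehat K$ be its functional block, and put $\|u\|_n^2=\langle u,\widehat\Sigma u\rangle$. For $\lambda>0$, let $\mathbb V$ be the sum of $\mathbb R^d$ and the eigenspaces of $\widehat K$ with eigenvalue above $\lambda$. Given constants $R,\Delta>0$, let $\mathcal B_k$ be the set of $b=(b_1,\dots,b_k)\in\mathbb V^k$ with a common scalar part such that

$$\|b_h\|_n\le2R,\qquad \|b_h-b_{h'}\|_n\ge\Delta/2\quad(h\ne h').$$

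A *probe* $\pi$ is a nonempty list of at most $\bar G$ triples $(h,u,\rho)$, with $h\le k$, $u\in\mathbb V$, $\|u\|_n=1$ and $0\le\rho\le4R$. Each triple describes a rival $b_h+\rho u$ and defines the column

$$\frac{v_s(b_h+\rho u)-v_s(b_h)}{\rho\,(1+|W_su|^2)},\tag{3}$$

which is read as a limit when $\rho=0$. Let $V_s$ be the matrix with columns $v_s(b_1),\dots,v_s(b_k)$, followed by the columns (3) of the probe. Let $V_s[Z]$ be $V_s$ with its last column replaced by $Z$. Set

$$f_s(b,\pi;Z)=\operatorname{Re}\det(V_s^*V_s[Z]),\qquad \Gamma_s(b,\pi)=\det(V_s^*V_s)\ge0.$$

The function $f_s$ is real-linear in $Z$. It vanishes on the span of all columns but the last, and it equals $\Gamma_s$ at the last column. By (2), $f_s(b,\pi;Z_s)$ therefore has mean zero whenever $b$ contains the coefficient of block $s$, whichever group that block belongs to. Our criterion is

$$D(b)=\sup_\pi\Big|\frac1M\sum_{s=1}^Mf_s(b,\pi;Z_s)\Big|.\tag{4}$$

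Let $\widehat G$ be the least $k\le\bar G$ with $\inf_{\mathcal B_k}D\le1/\log n$, or $\bar G$ if there is none. Let $\widehat\theta$, with entries $\widehat\theta_g=(\widehat\gamma,\widehat\beta_g)$, minimize $D$ over $\mathcal B_{\widehat G}$ to within $1/n$.

### 2.3 *Large sample theory*

We begin with identification, so that families are i.i.d. and the law of one family's data is known. A *structure* consists of coefficients $\theta_1,\dots,\theta_G$ and a joint law for one family that satisfies (1) and (A1) and gives every group positive probability.

**PROPOSITION 1:** *Suppose that the array $(\langle w_{1j},u_l\rangle)_{j\le T,\,l\le r}$ has a Lebesgue density whenever $u_1,\dots,u_r$ are linearly independent. If $T!\ge2\bar G$, then among structures with at most $\bar G$ groups, the law of the data determines the set $\{\theta_g\}$ and the conditional probability of each group given the covariates.*

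The first main result shows that this count is exact.

**THEOREM 1:** *Let $L>T!$. Fix $\theta_0\in\mathbb H$, a nonzero $\delta=(0,\delta_x)\in\mathbb H$ and real numbers $c_1<\dots<c_L$. There are two structures with the same law of the data whose sets of coefficients are*

$$\{\theta_0+c_l\delta:\ l\text{ odd}\}\qquad\text{and}\qquad\{\theta_0+c_l\delta:\ l\text{ even}\}.$$

*In both, every error law has mean zero, a smooth density and moments of all orders. In addition, either one of the following can be arranged.*

*(i) The covariates have any prescribed law, and group membership is independent of them.*

*(ii) Each family has a latent covariate law $P_i$. Given $(\alpha_i,g_i,P_i,F_i)$, its covariates are i.i.d. from $P_i$ and independent of its errors.*

If $T!<2G$, the choice $L=2G$ gives two $G$-group structures with no coefficient in common. If also $G\ge2$, then $2G-1>T!$, and the choice $L=2G-1$ shows that $G$ groups cannot always be distinguished from $G-1$. In particular, no pair of coefficients is always identified from two replicates. Part (ii) shows that the failure persists when each family is an ordinary random sample from a homoscedastic linear model.

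We turn to estimation. Limits are taken as $n\to\infty$, and either $N$ or $T$ may stay fixed. The model may vary with $n$, provided that $\bar G$, $d$ and the constants below do not. Let $\Sigma$ be the average over $i$ of the covariance operators of $w_{i1}$, let $K$ be its functional block, and put $\|u\|_\Sigma^2=\langle u,\Sigma u\rangle$.

**(A2)** The $w_{ij}$ are independent, and identically distributed within each family. The operator $K$ has an orthonormal basis of eigenfunctions $\phi_k$, with eigenvalues $C^{-1}k^{-\chi}\le\kappa_k\le Ck^{-\chi}$ for some $\chi>1$. For all $i$, $k$ and $u$,

$$E\langle x_{i1}-Ex_{i1},\phi_k\rangle^4\le C\kappa_k^2,\qquad E|z_{i1}-Ez_{i1}|^4\le C,\qquad |u_z|\le C\|u\|_\Sigma .$$

**(A3)** For each $i$ and all $u_1,\dots,u_{2\bar G}$ that are orthonormal with respect to $\|\cdot\|_\Sigma$, the vector $(\langle w_{i1},u_l\rangle)_l$ has a density bounded by $C$.

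**(A4)** For some $\nu>1/2$, $|\langle\beta_g,\phi_k\rangle|\le Ck^{-\nu}$. Also $\|\theta_g\|_\Sigma\le R$, and $\|\theta_g-\theta_h\|_\Sigma\ge\Delta$ for $g\ne h$.

**(A5)** With probability tending to one, $M^{-1}\sum_{s:\,g_s=g}\varphi_s\ge1/C$ for every $g$.

Assumptions (A2) and (A4) correspond to the moment, smoothness, separation and non-collinearity conditions of Wang et al. (2023). They allow tied eigenvalues and family-specific covariate laws. Assumption (A3) is an additional requirement and excludes discrete covariates. It holds for Gaussian covariates whose covariance operators are all at least a fixed positive multiple of $\Sigma$.

Assumption (A5) replaces the moment conditions on the errors. Suppose each group holds a non-vanishing share of the families. Then (A5) holds for small $\tau$ if the $F_i$ are tight after shifts. It holds for every $\tau$ if they are normal or Cauchy with bounded scales.

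**THEOREM 2:** *Assume (A1)–(A5), $G\le\bar G$ and $T!\ge2\bar G$, and take $\lambda\asymp n^{-\chi/(\chi+2\nu)}$. Then $P(\widehat G=G)\to1$ and, after relabeling, for every $g$,*

$$\|\widehat\beta_g-\beta_g\|^2=O_p\big(n^{-\frac{2\nu-1}{\chi+2\nu}}\big),\qquad \|\widehat\theta_g-\theta_g\|_\Sigma^2=O_p\big(n^{-\frac{\chi+2\nu-1}{\chi+2\nu}}\big).$$

The first rate is the one that Wang et al. (2023) obtained with $T\to\infty$. In their range $\nu>\chi/2+1$, Hall and Horowitz (2007) proved that it is minimax even for a single group with normal errors.

**Remark:** The condition $T!\ge2\bar G$ cannot be weakened under these assumptions. In Theorem 1(i), take i.i.d. Gaussian covariates that satisfy (A2), with $\theta_0=0$ and $\delta_x=\phi_1$. Both structures then satisfy (A1)–(A4). They satisfy (A5) for small $\tau$ by the law of large numbers, with the average taken over families, because $\varphi_i\to1$ as $\tau\to0$. No estimator is consistent under both.

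### 2.4 *Inference*

To estimate $a'\gamma$ for a fixed $a\in\mathbb R^d$, we use a one-step correction with sample splitting, as in Schick (1986). Draw independent uniform signs $\varepsilon_s$, independently of everything else, and put

$$\Psi^\pm(b,\pi)=\frac1M\sum_s(1\pm\varepsilon_s)f_s(b,\pi;Z_s).$$

Let $\widetilde\theta$ be the estimator of Section 2.2, computed with $\Psi^+$ in place of the average in (4), and let $k$ be its number of groups. A *tangent probe* has exactly one triple $(h,u_h,0)$ for each $h\le k$, in any order. For $e\in\mathbb V^k$, let $J^\pm_\pi(b)[e]$ be minus the derivative of $\Psi^\pm(\cdot,\pi)$ at $b$ in the direction $e$. Let $\ell(e)=a'(e_1)_z$.

Choose a finitely supported signed measure $\mu$ on tangent probes such that

$$\int J^+_\pi(\widetilde\theta)[e]\,\mu(d\pi)=\ell(e)\quad\text{for all }e\in\mathbb V^k,\tag{5}$$

with total variation at most twice the least possible. Take $\mu=0$ if there is no solution. Define

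$$\widehat h_s=(1-\varepsilon_s)\int f_s(\widetilde\theta,\pi;Z_s)\,\mu(d\pi),\qquad \widehat\gamma_a=\ell(\widetilde\theta)+\frac1M\sum_s\widehat h_s,\qquad \widehat S^2=\frac1M\sum_s\widehat h_s^2 .$$

**THEOREM 3:** *Assume (A1)–(A5) with $\nu>\chi/2+1$, $G\le\bar G$ and $T!\ge2\bar G$, and take $\lambda\asymp(n^{1/3}/\log n)^{-\chi}$. Then $\widehat\gamma_a-a'\gamma=O_p(n^{-1/2})$ and $\widehat S=O_p(1)$. For all fixed $S_0,t>0$,*

$$\liminf_{n\to\infty} P\big\{\sqrt M\,|\widehat\gamma_a-a'\gamma|\le t\max(\widehat S,S_0)\big\}\ge P\{|N(0,1)|\le t\}.$$

*If $\widehat S$ is bounded away from zero in probability, then $\sqrt M(\widehat\gamma_a-a'\gamma)/\widehat S\to N(0,1)$ in distribution.*

No membership is estimated, so the interval needs no allowance for misclassification.

## 3. Conclusion

Classifying individual families takes many replicates, but learning the groups takes very few. Under (A1)–(A5), the problem passes from non-identification to the known-group rate as soon as $T!\ge2G$. For two groups, as found in the barley study, three plants per family are enough in principle and two are not.

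The threshold concerns the model in which error laws may differ between families, and narrower models can be identified with fewer replicates. Our guarantees concern rates. We do not claim the known-group asymptotic variance, and our constants may grow quickly with $\bar G$. The estimator uses the bounds $\bar G$, $R$ and $\Delta$, a suitable $\tau$, and a truncation level that depends on the smoothness. Criterion (4) is not convex, and we give no fast algorithm for it. Finding one, and finding the efficient weighting of the conditions (2), are natural next steps.

## Appendix: Proofs

Constants $c,C>0$ may change from line to line. We identify permutations with permutation matrices.

### A.1 *Proof of Proposition 1*

**LEMMA 1:** *Let $\omega\in\mathbb R^q$ have distinct coordinates and let $p_1,\dots,p_k\in\mathbb R^r$ be distinct. Let $u_l\in\mathbb R^r$ be nonzero for $l\in S\subset\{1,\dots,k\}$, where $k+|S|\le q!$. For almost every $X\in\mathbb R^{q\times r}$, the vectors*

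$$\big(e^{\mathrm i\langle\sigma\omega,Xp_l\rangle}\big)_\sigma\quad(l\le k),\qquad \big(\langle\sigma\omega,Xu_l\rangle\, e^{\mathrm i\langle\sigma\omega,Xp_l\rangle}\big)_\sigma\quad(l\in S)$$

*are linearly independent over $\mathbb C$.*

*Proof.* Their Gram determinant is real-analytic in $X$, so it suffices to find one good $X$. Choose $e\in\mathbb R^r$ such that the numbers $c_l=\langle e,p_l\rangle$ are distinct and all $\langle e,u_l\rangle\ne0$. Choose $\xi\in\mathbb R^q$ such that the numbers $\zeta_\sigma=\langle\sigma\omega,\xi\rangle$ are distinct. Take $X=t\xi e'$ and keep any $k+|S|$ rows. The resulting determinant is an entire function of $t$.

At $t=-\mathrm i$, its columns are nonzero multiples of $(e^{c_l\zeta_\sigma})_\sigma$ and $(\zeta_\sigma e^{c_l\zeta_\sigma})_\sigma$. A nontrivial real combination of these $k+|S|$ functions of $\zeta$ has at most $k+|S|-1$ real zeros, by the classical induction with Rolle's theorem. So the determinant is nonzero at $t=-\mathrm i$, and hence at some real $t$. ∎

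Now take two structures with the same law of the data. Let $p_1,\dots,p_k$ be the distinct coefficients that occur in either, so that $k\le T!$. Put $a_l=(\langle w_{1j},p_l\rangle)_{j\le T}$. For $\omega\in\mathbb R^T$, let $\psi_l(\omega)$ be the difference between the two structures of

$$E\Big[1\{\theta_{g_1}=p_l\}\prod_{j\le T}e^{\mathrm i\alpha_1\omega_j}\widehat F_1(\omega_j)\ \Big|\ w_{11},\dots,w_{1T}\Big].$$

Each $\psi_l$ is continuous and permutation invariant. The conditional characteristic functions of the responses agree, so almost surely

$$\sum_l\psi_l(\omega)\,e^{\mathrm i\langle\sigma\omega,a_l\rangle}=0\quad\text{for all }\omega\text{ and }\sigma .$$

Apply Lemma 1 with $q=T$ in a basis of the span of the $p_l$. Almost surely, the vectors $(e^{\mathrm i\langle\sigma\omega,a_l\rangle})_\sigma$ are independent at $\omega=(1,\dots,T)$. By analyticity they are then independent on a dense set of $\omega$. Hence every $\psi_l$ vanishes identically, and $\psi_l(0)=0$ is the claim. ∎

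### A.2 *Proof of Theorem 1*

*Step 1: exchangeable errors.* Let $k=T!$, and index the coordinates of $\mathbb C^k$ by permutations. For a set $B$ of $k$ real numbers, let $D_B$ be the diagonal matrix that lists them in increasing order. Let $U$ be a Haar unitary matrix of size $k$, and put $d_\sigma=(U^*D_BU)_{\sigma\sigma}$. The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) states that, for distinct complex $\zeta_\sigma$,

$$H_B(\zeta):=E\exp\Big(\sum_\sigma d_\sigma\zeta_\sigma\Big)=\Big(\prod_{j<k}j!\Big)\frac{\det(e^{c\zeta_\sigma})_{c\in B,\,\sigma}}{\mathrm{Van}(B)\,\mathrm{Van}(\zeta)}.$$

Here $\mathrm{Van}$ is the Vandermonde product, and $\mathrm{Van}(B)>0$.

Let $S=\{c_r,\dots,c_{r+k}\}$. Take the $(k+1)\times k$ matrix $(e^{c\zeta_\sigma})_{c\in S,\,\sigma}$ and repeat its column $\sigma=\mathrm{id}$. The resulting determinant is zero, and expanding it along the added column gives

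$$\sum_{l=r}^{r+k}(-1)^l\,\mathrm{Van}(S\setminus c_l)\,e^{c_l\zeta_{\mathrm{id}}}H_{S\setminus c_l}(\zeta)=0.\tag{6}$$

By continuity, (6) holds for all $\zeta\in\mathbb C^k$.

Put $\zeta_\sigma=\mathrm i\langle\omega,\sigma\xi\rangle$ with $\omega,\xi\in\mathbb R^T$. As a function of $\omega$, $H_B(\zeta)$ is then the characteristic function of $A\xi$, where $A=\sum_\sigma d_\sigma\sigma$. The $d_\sigma$ are real, bounded and exchangeable. So $A$ is bounded, and its law is invariant under left and right multiplication by permutations.

Sum (6) over $r=1,\dots,L-k$ and collect the terms with the same $l$. We obtain numbers $a_l>0$ and bounded random matrices $A_l$, with the same invariances, such that

$$\sum_{l\text{ odd}}a_l\,\delta_{c_l\xi}*Q_l^\xi=\sum_{l\text{ even}}a_l\,\delta_{c_l\xi}*Q_l^\xi\quad\text{for all }\xi\in\mathbb R^T.\tag{7}$$

Here $Q_l^\xi$ is the law of $A_l\xi$, and $\delta_y$ is the point mass at $y$. We normalize the $a_l$ so that both sides have mass one.

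*Step 2: from exchangeable to i.i.d. errors.* A *kernel* $\eta$ assigns a signed measure $\eta^\xi$ on $\mathbb R^T$ to each $\xi\in[-1,1]^T$. Let $\mathcal C$ be the set of kernels of the form

$$\eta^\xi=\int\prod_{j\le T}p(\xi_j)\;F^{\otimes T}\;\mu(dp,dF),$$

where $\mu$ is a finite positive measure, $p:[-1,1]\to(0,1]$ is continuous, and $F$ is a probability distribution on $\mathbb R$. Call the mass of $\mu$ the *weight*. The set $\mathcal C$ is closed under convolution at each $\xi$, which multiplies weights. It is also closed under countable sums with summable weights. We construct a nonzero $\psi\in\mathcal C$ with $Q_l*\psi\in\mathcal C$ for every $l$.

Consider first a kernel $\xi^{\mathbf r}\vartheta$, where $\xi^{\mathbf r}=\prod_j\xi_j^{r_j}$ and $\vartheta$ is a finite signed measure. Average it over permutations of $\xi$ and, separately, over permutations of the coordinates of $\mathbb R^T$. The result is a difference of two members of $\mathcal C$ with weights at most $C_T\|\vartheta\|_{TV}$, in which every $F$ is finitely supported. To see this, write $\xi_j^{r_j}=4\{(3+\xi_j^{r_j})/4\}-3$ and expand, so that all factors take values in $[1/2,1]$. Then apply the polarization identity

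$$\sum_\sigma f_{\sigma(1)}\otimes\dots\otimes f_{\sigma(T)}=\sum_{\emptyset\ne S\subset\{1,\dots,T\}}(-1)^{T-|S|}|S|^T\Big(\frac1{|S|}\sum_{j\in S}f_j\Big)^{\otimes T}$$

to these factors and to the point masses $\delta_{y_1},\dots,\delta_{y_T}$, and integrate over $\vartheta(dy)$.

Let $F_*$ be a Schwartz probability density whose Fourier transform is supported in $[-1,1]$. Let $\varrho$ be a real Schwartz function whose transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Write $F_h(y)=F_*(y/h)/h$ and $\varrho_h(y)=\varrho(y/h)/h$, so that $\varrho_h*F_h=F_h$. Define

$$\eta_l^\xi=(Q_l^\xi-\delta_0)*\varrho_h^{\otimes T}=\sum_{r\ge1}\frac1{r!}\,E\big(-\langle A_l\xi,\nabla\rangle\big)^r\varrho_h^{\otimes T}=\sum_{\mathbf r\ne0}\xi^{\mathbf r}\vartheta_{l,\mathbf r}.$$

Bernstein's inequality gives $\|\varrho_h^{(r)}\|_1\le(2/h)^r\|\varrho\|_1$. Since $A_l$ is bounded, the Taylor series converges absolutely in total variation, and

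$$\sum_{\mathbf r\ne0}\|\vartheta_{l,\mathbf r}\|_{TV}\le\|\varrho\|_1^T\,(e^{C/h}-1).$$

Both averagings leave $\eta_l$ unchanged, by the invariances of $A_l$. Hence $\eta_l=\eta_l^+-\eta_l^-$ with $\eta_l^\pm\in\mathcal C$, and for large $h$ the kernel $\eta_0=\sum_l\eta_l^-$ has weight at most $1/2$. Put

$$\psi=F_h^{\otimes T}*\sum_{r\ge0}\eta_0^{*r}\ \in\ \mathcal C .$$

Then $\psi=F_h^{\otimes T}+\eta_0*\psi$ and $\varrho_h^{\otimes T}*\psi=\psi$. Since $\eta_0+\eta_l\in\mathcal C$,

$$Q_l*\psi=\psi+\eta_l*\psi=F_h^{\otimes T}+(\eta_0+\eta_l)*\psi\ \in\ \mathcal C .$$

Let $\mu_l$ be the mixing measure in this representation. Every $F$ that occurs in it is $F_h$ convolved with a finitely supported law, so it has a Schwartz density. Convolving (7) with $\psi^\xi$ shows that (7) also holds with $Q_l^\xi*\psi^\xi$ in place of $Q_l^\xi$. Let $\Omega^\xi$ be the common value of the two sides.

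*Step 3: the structures.* One structure uses odd $l$ and the other uses even $l$. Label $l$ has coefficient $\theta_0+c_l\delta$.

For (i), draw the covariates from the prescribed law. Put $\varsigma=1+\max_j|\langle w_{1j},\delta\rangle|$ and $\xi_j=\langle w_{1j},\delta\rangle/\varsigma$. Draw $l$ with probability $a_l$, and then draw $(p,F)$ from the probability measure $\prod_jp(\xi_j)\,\mu_l(dp,dF)/\psi^\xi(\mathbb R^T)$. Let the variables $(\alpha_1+\epsilon_{1j})/\varsigma$ be i.i.d. from $F$, with $\alpha_1$ chosen to center the errors. Given the covariates, the vector with entries $(y_{1j}-\langle w_{1j},\theta_0\rangle)/\varsigma$ has law $\Omega^\xi/\psi^\xi(\mathbb R^T)$ under both structures.

For (ii), take any law $P_0$ on $\mathbb H$ under which $|\langle w,\delta\rangle|\le1$, and put $\xi_j=\langle w_{1j},\delta\rangle$. Draw $(l,p,F)$ with probability proportional to $a_l\{\int p(\langle w,\delta\rangle)P_0(dw)\}^T\mu_l(dp,dF)$. Draw the covariates i.i.d. from the law proportional to $p(\langle w,\delta\rangle)P_0(dw)$. Independently, draw the $\alpha_1+\epsilon_{1j}$ i.i.d. from $F$, centering as before. Under both structures, the joint law of the covariates and the variables $y_{1j}-\langle w_{1j},\theta_0\rangle$ is proportional to $P_0^{\otimes T}(dw)\,\Omega^\xi$. The two laws are therefore equal. ∎

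### A.3 *Three lemmas for estimation*

Assume (A1)–(A5). Put $m=\lambda^{-1/\chi}$, $r_n=(m/n)^{1/2}$ and $\|u\|_\lambda^2=\|u\|_\Sigma^2+\lambda\|u\|^2$. In both Theorems 2 and 3, $m\to\infty$ and $m^2/n\to0$. By (A2), $\|u\|_\Sigma^2\asymp|u_z|^2+\langle u_x,Ku_x\rangle$. Minkowski's inequality then gives

$$E\|(\Sigma+\lambda)^{-1/2}(w_{ij}-Ew_{ij})\|^4\le C\Big(1+\sum_k\frac{\kappa_k}{\kappa_k+\lambda}\Big)^2\le Cm^2.\tag{8}$$

The variance formula for a linear permutation statistic gives

$$\frac1M\sum_s|W_su|^2=q!\,|\omega|^2\,\|u\|_n^2.\tag{9}$$

Let $\bar\theta_g$ be the orthogonal projection of $\theta_g$ onto $\mathbb V$. Its scalar part is $\gamma$.

**LEMMA 2:** *(a) $\sup_{u\ne0}\big|\|u\|_n^2-\|u\|_\Sigma^2\big|/\|u\|_\lambda^2=o_p(1)$.*

*(b) With probability tending to one, every $u\in\mathbb V$ satisfies $\|u\|_\lambda\le C\|u\|_\Sigma$ and $\|u\|_n/2\le\|u\|_\Sigma\le2\|u\|_n$.*

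*(c) $\|\theta_g-\bar\theta_g\|_\lambda$ is $O_p(r_n)$ in the setting of Theorem 2, and $o_p(n^{-1/2})$ in that of Theorem 3.*

*Proof.* The operator $\widehat\Sigma$ is an average of independent terms and has mean $\Sigma$. By (8), the expected squared Hilbert–Schmidt norm of $(\Sigma+\lambda)^{-1/2}(\widehat\Sigma-\Sigma)(\Sigma+\lambda)^{-1/2}$ is at most $Cm^2/n$. This proves (a).

Work on the event that the supremum in (a) is at most $1/2$. For $u\in\mathbb V$ we have $\lambda\|u_x\|^2\le\langle u_x,\widehat Ku_x\rangle$, and hence $\lambda\|u_x\|^2\le3\langle u_x,Ku_x\rangle$. This gives the first part of (b), and (a) gives the second.

Let $\Pi$ be the spectral projection of $\widehat K$ onto $[0,\lambda]$. On the same event, $\|(K+\lambda)^{1/2}\Pi\|\le2\lambda^{1/2}$, so $\|\theta_g-\bar\theta_g\|_\lambda\le2\lambda^{1/2}\|\Pi\beta_g\|$. If $\kappa_k>2\lambda$, the identity $(\kappa_k-\widehat K)\Pi\phi_k=\Pi(K-\widehat K)\phi_k$ yields

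$$\|\Pi\phi_k\|\le\frac{4\lambda^{1/2}}{\kappa_k}\,\|(K+\lambda)^{-1/2}(\widehat K-K)\phi_k\|.$$

By (A2) and Cauchy–Schwarz, the last norm has second moment at most $Cm\kappa_k/n$. The part of $\beta_g$ along the $\phi_k$ with $\kappa_k\le2\lambda$ has norm at most $Cm^{1/2-\nu}$. Therefore

$$\|\theta_g-\bar\theta_g\|_\lambda=O_p\Big(m^{(1-\chi-2\nu)/2}+\lambda r_n\sum_{k\le Cm}k^{\chi/2-\nu}\Big).$$

In Theorem 2, the first term is of order $r_n$ and the second is at most $Cm^{(1-\chi)/2}r_n$. In Theorem 3, the first term is $o(n^{-1/2})$ because $\chi+2\nu-1>3$. The sum is then bounded, so the second term is $O(m^{1/2-\chi}n^{-1/2})$. ∎

Put $B_s^2=1+\sum_\sigma\|(\Sigma+\lambda)^{-1/2}W_{s\sigma}\|^2$. Since $\sum_j\omega_j=0$, (8) gives $EB_s^4\le Cm^2$.

**LEMMA 3:** *Let $r$ be fixed, and let $(u_1,\dots,u_r,\rho)$ range over a set on which $\|u_l\|_\lambda\le C$ and $\rho\in[0,C]^r$. Suppose that, on this set, $H_s$ is a $\Lambda_s$-Lipschitz function of $(W_su_1,\dots,W_su_r,\rho)$ with $|H_s|\le\Lambda_s$. For independent uniform signs $\varepsilon_s$, with everything else held fixed,*

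$$E_\varepsilon\sup\Big|\frac1M\sum_s\varepsilon_sH_s\Big|\le\frac CM\Big(\sum_s\Lambda_s^2B_s^2\Big)^{1/2}.$$

*The expectation of the right side is $O(r_n)$ if $\Lambda_s\le C$, and $O(m/\sqrt n)$ if $\Lambda_s\le CB_s$.*

*Proof.* The contraction inequality of Maurer (2016) states the following. If $|H_s(\vartheta)-H_s(\vartheta')|\le|\Phi_s(\vartheta)-\Phi_s(\vartheta')|$ for vector-valued maps $\Phi_s$, then

$$E\sup_\vartheta\sum_s\varepsilon_sH_s(\vartheta)\le\sqrt2\,E\sup_\vartheta\sum_{s,k}\varepsilon_{sk}\Phi_{sk}(\vartheta),$$

with independent signs $\varepsilon_{sk}$. Take $\Phi_s=\Lambda_s(W_su_1,\dots,W_su_r,\rho)$. By Cauchy–Schwarz, each $u_l$ contributes at most

$$C\,E\Big\|\sum_{s,\sigma}\varepsilon_{s\sigma}\Lambda_s(\Sigma+\lambda)^{-1/2}W_{s\sigma}\Big\|\le C\Big(\sum_s\Lambda_s^2B_s^2\Big)^{1/2},$$

and $\rho$ contributes at most $C(\sum_s\Lambda_s^2)^{1/2}$. To obtain absolute values, apply this to $\pm\{H_s-H_s(\vartheta_0)\}$ for a fixed $\vartheta_0$, and use $|H_s(\vartheta_0)|\le\Lambda_s$. ∎

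With $U=W_su$, coordinate $\sigma$ of the column (3) equals

$$e^{\mathrm i\langle W_{s\sigma},b_h\rangle}\,\frac{\mathrm iU_\sigma}{1+|U|^2}\int_0^1e^{\mathrm i\rho U_\sigma t}\,dt .$$

This is bounded and Lipschitz in $(W_sb_h,U,\rho)$ for $0\le\rho\le4R$. So Lemma 3 applies with $\Lambda_s\le C$ to $f_s(b,\pi;Z_s)$ and to $\Gamma_s(b,\pi)$, separately for each of the finitely many patterns of indices $h$. Also $|f_s(b,\pi;Z)|\le C|Z|$.

In the next lemma, vectors may lie anywhere in $\mathbb H$. Fix a constant $C_0$. Let $b$ have at most $\bar G$ entries, and let $\pi$ have at most $\bar G$ triples $(h_l,u_l,\rho_l)$, with rivals $p_l=b_{h_l}+\rho_lu_l$. Call $(b,\pi)$ *regular* if both of the following hold:

- $\|b_h\|_\lambda\le C_0$, $\|u_l\|_\lambda\le C_0$, $\|u_l\|_\Sigma\ge1/2$ and $0\le\rho_l\le4R$.
- Any two of the points $b_h,p_l$ are at $\Sigma$-distance at least $\Delta/8$, except possibly the pairs $(p_l,b_{h_l})$.

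**LEMMA 4:** *There is $c>0$ such that, with probability tending to one,*

$$\frac1M\sum_{s:\,g_s=g}\varphi_s\Gamma_s(b,\pi)\ge c\quad\text{for every }g\text{ and every regular }(b,\pi).$$

*Proof.* Fix a regular pair. Choose a $\Sigma$-orthonormal system of $2\bar G$ vectors whose span contains all $b_h$ and $u_l$. Let $X_s\in\mathbb R^{q\times2\bar G}$ hold the inner products of the centered covariates of block $s$ with this system. Then $\Gamma_s=\Gamma(X_s;\vartheta)$. Here $\vartheta$ records the pattern, the $\rho_l$, and the coordinates of the $b_h$ and $u_l$. It lies in the compact set defined by the regularity bounds in the $\Sigma$-norm, and this set does not depend on $n$.

The function $\Gamma$ is jointly continuous. For each $\vartheta$, invertible column operations turn $V_s$ into the system of Lemma 1. Indeed, a triple with $\rho_l>0$ supplies a new point, and a triple with $\rho_l=0$ supplies a derivative at $b_{h_l}$. Regularity allows at most one derivative at each point. Hence $\Gamma(\cdot\,;\vartheta)>0$ almost everywhere.

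It follows that, for each $t>0$,

$$\sup_\vartheta\mathrm{Leb}\{X:\ \|X\|\le t,\ \Gamma(X;\vartheta)\le2\eta\}\to0\quad\text{as }\eta\to0,$$

where $\|X\|$ is the Frobenius norm. Otherwise take a violating sequence with $\vartheta_j\to\vartheta$ and $\eta_j\to0$. The upper limit of the corresponding sets lies in the null set $\{\Gamma(\cdot\,;\vartheta)=0\}$, which contradicts the reverse Fatou lemma.

By (A3), the $X_s$ have uniformly bounded densities. Also $M^{-1}\sum_sE\|X_s\|^2=2\bar Gq$. So for any $\epsilon>0$, choosing first $t$ and then $\eta$ gives $M^{-1}\sum_sP(\Gamma_s\le2\eta)\le\epsilon$ for all regular pairs.

The set of regular pairs is not random. Apply symmetrization and Lemma 3 to $\min\{1,(2-\Gamma_s/\eta)_+\}$. With probability tending to one, the fraction of blocks with $\Gamma_s\le\eta$ is at most $2\epsilon$, simultaneously for all regular pairs. Since $0\le\varphi_s\le1$, (A5) bounds the required average below by $\eta(1/C-2\epsilon)$. This is positive for small $\epsilon$. ∎

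The last step uses no independence between the labels and the covariates. This is why (A1) can leave their relation unrestricted.

### A.4 *Proof of Theorem 2*

Work on the events of Lemmas 2(b) and 4, with $C_0$ large. These events and the space $\mathbb V$ are $\mathcal F$-measurable. Define

$$E_n=\sup_{k\le\bar G}\ \sup_{b\in\mathcal B_k,\,\pi}\Big|\frac1M\sum_s\big\{f_s(b,\pi;Z_s)-\varphi_sf_s(b,\pi;v_s(\bar\theta_{g_s}))\big\}\Big|.$$

With $\theta_{g_s}$ in place of $\bar\theta_{g_s}$, the summands are independent and centered given $\mathcal F$, by (2). Conditional symmetrization and Lemma 3 bound that supremum by $O_p(r_n)$. By (9), the replacement costs at most $C\sum_g\|\theta_g-\bar\theta_g\|_n$, which is $O_p(r_n)$ by Lemma 2. Thus $E_n=O_p(r_n)$.

By Lemma 2 and (A4), $\bar\theta=(\bar\theta_1,\dots,\bar\theta_G)$ belongs to $\mathcal B_G$ with probability tending to one. Since $f_s(\bar\theta,\pi;v_s(\bar\theta_g))=0$ for every $g$,

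$$D(\bar\theta)\le E_n.\tag{10}$$

Now take any $b\in\mathcal B_k$ and any $g$. Choose the probe whose rivals are $\bar\theta_1,\dots,\bar\theta_G$, with $\bar\theta_g$ last. Reach each rival from its nearest $b_h$ in $\|\cdot\|_n$, with an arbitrary unit direction if the distance is zero. Each rival is at $n$-distance at least $\Delta/4$ from every other entry of $b$, and at least $\Delta/2$ from the other rivals. So the pair is regular, by Lemma 2(b).

For $g'\ne g$, the vector $v_s(\bar\theta_{g'})$ lies in the span of the columns other than the last, so $f_s$ vanishes there. If $(h,u,\rho)$ is the last triple, then (3) gives

$$f_s(b,\pi;v_s(\bar\theta_g))=\rho\,(1+|W_su|^2)\,\Gamma_s\ge\rho\,\Gamma_s .$$

Lemma 4 now yields, for all $b$ and $g$,

$$c\,\min_h\|b_h-\bar\theta_g\|_n\le D(b)+E_n.\tag{11}$$

If $k<G$, two of the $\bar\theta_g$ share a nearest entry of $b$, so one of them is at distance at least $\Delta/4$ from it. Then $D(b)\ge c\Delta/4-E_n$. Together with (10) and $r_n\log n\to0$, this proves $P(\widehat G=G)\to1$.

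On that event, $D(\widehat\theta)\le E_n+1/n$. By (11), every $\bar\theta_g$ is within $O_p(r_n)$ of an entry of $\widehat\theta$, and separation makes this matching one-to-one. Lemma 2 gives $\|\widehat\theta_g-\theta_g\|_\lambda^2=O_p(m/n)$. Hence $\|\widehat\theta_g-\theta_g\|_\Sigma^2=O_p(m/n)$ and $\|\widehat\beta_g-\beta_g\|^2=O_p\{m/(n\lambda)\}$. These are the stated rates. ∎

### A.5 *Proof of Theorem 3*

For lists, write $\|e\|_n=\max_h\|e_h\|_n$. Using $\Psi^+$ adds the term $M^{-1}\sum_s\varepsilon_sf_s$ to the average in (4), and this term is uniformly $O_p(r_n)$ by Lemma 3. The preceding proof therefore applies. With probability tending to one, $\widetilde\theta$ has $G$ entries, and after relabeling $\|\widetilde\theta-\theta\|_n=O_p(r_n)$.

*Step 1: the derivative.* For a tangent probe, $f_s$ is a trigonometric polynomial in the $W_sb_h$. Its coefficients are bounded and Lipschitz in the $W_su_h$. By (9) and Cauchy–Schwarz,

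$$|\Psi^\pm(b,\pi)-\Psi^\pm(b',\pi)|\le C\|b-b'\|_n,\qquad |J_\pi^\pm(b)[e]-J_\pi^\pm(b')[e]|\le C\|b-b'\|_n\|e\|_n.\tag{12}$$

Let $\bar J_\pi=E\{J^\pm_\pi(\theta)\mid\mathcal F\}$, which is the same for both signs. If $e\in\mathbb V^G$ and $\|e\|_n\le1$, then $|W_se_h|\le CB_s$. So conditional symmetrization and Lemma 3 apply to $J^\pm_\pi(\theta)[e]$ with $\Lambda_s=CB_s$. Combining this with (12), we obtain

$$\sup_{\pi,\ \|e\|_n\le1}\big|J^\pm_\pi(\widetilde\theta)[e]-\bar J_\pi[e]\big|=O_p(m/\sqrt n).\tag{13}$$

*Step 2: a bounded solution of (5).* Let $\dot v_s(b_h)[e_h]$ be the derivative of $v_s$ at $b_h$ in the direction $e_h$. Differentiating the identity $f_s(b,\pi;v_s(b_h))=0$ in $b$ and using (2) gives

$$\bar J_\pi[e]=\frac1M\sum_s\varphi_s\,f_s\big(\theta,\pi;\dot v_s(\theta_{g_s})[e_{g_s}]\big).$$

Given $e$, take $u_h=e_h/\|e_h\|_n$, or any unit direction if $e_h=0$. Put last an index $g$ with $\|e_g\|_n=\|e\|_n$. Blocks outside group $g$ then contribute zero, and a block in group $g$ contributes at least $\|e\|_n\varphi_s\Gamma_s$. The pair $(\theta,\pi)$ is regular. By Lemma 4, (13) and (A2), with probability tending to one,

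$$\sup_\pi|J^+_\pi(\widetilde\theta)[e]|\ge c\|e\|_n\ge c'|\ell(e)|\quad\text{for all }e\in\mathbb V^G.$$

The functionals $\pm J^+_\pi(\widetilde\theta)$ form a compact set in a finite-dimensional space. By the separating hyperplane theorem, their convex hull contains $c'\ell$. Hence (5) has a finitely supported solution, and $\|\mu\|_{TV}\le2/c'$.

*Step 3: the expansion.* Put $e=\bar\theta-\widetilde\theta\in\mathbb V^G$, so that $\|e\|_n=O_p(r_n)$. By (12), (13) and Lemma 2, uniformly in $\pi$,

$$\Psi^-(\widetilde\theta,\pi)=\Psi^-(\theta,\pi)+J^+_\pi(\widetilde\theta)[e]+O_p(r_n^2+r_nm/\sqrt n)+o_p(n^{-1/2}).$$

Since $m\asymp n^{1/3}/\log n$, the whole remainder is $o_p(n^{-1/2})$. Integrate over $\mu$, and use (5) together with $\ell(\widetilde\theta)+\ell(e)=a'\gamma$. This gives

$$\sqrt M(\widehat\gamma_a-a'\gamma)=\frac1{\sqrt M}\sum_sh_s+o_p(1),\qquad h_s=(1-\varepsilon_s)\int f_s(\theta,\pi;Z_s)\,\mu(d\pi).$$

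Condition on $\mathcal F$, the signs, and the $Z_s$ with $\varepsilon_s=1$. Then $\mu$ is fixed, and on the event of Step 2 the $h_s$ are independent, uniformly bounded and centered. Let $S_n^2$ be their average conditional variance. By Lindeberg's theorem, the bounded Lipschitz distance between the conditional law of $M^{-1/2}\sum_sh_s$ and $N(0,S_n^2)$ tends to zero.

Finally, $M^{-1}\sum_s|\widehat h_s^2-h_s^2|\le C\|\widetilde\theta-\theta\|_n$, so Chebyshev's inequality gives $\widehat S^2-S_n^2=o_p(1)$. The variable $S_n$ is bounded, and $S_n/\max(S_n,S_0)\le1$. All the assertions follow. ∎
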